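\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\mathrm{Proj}_{\X}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\CC}{\mathrm{CC}_T}

\title{A Short Proof for Online Learning with Approximately-Convex Functions and a Long-term Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online learning with adversarial, $\alpha$-approximately convex costs and consumptions under a long-term budget $B_T$. Sarkar, Mukhopadhyay, and Sinha proved that a first-order policy can attain $O(\sqrt T)$ $\alpha$-regret with consumption $O((B_T+\sqrt T)\log T)$. Their proof combines a Lyapunov drift argument, surrogate costs, and the regret bound of \textsc{AdaGrad}. We obtain this guarantee from a single recursion for the squared distance to the benchmark, without using any result from online learning. The idea is that a step against the consumption function shrinks this distance, suitably padded, by a known factor, and the learning rate for the cost can be reduced by the same factor at no loss. The resulting policy has the smaller consumption $O(B_T\log T+\sqrt{T\log T})$, and we show that no dimension-free bound can improve either term. The inequality behind the recursion also gives a short, self-contained proof for the original policy with its original parameters.
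\end{abstract}

\section{Introduction}
In online learning with a long-term budget, a learner picks actions $x_1,\dots,x_T$ from a convex set. After each action, an adversary reveals a cost function $f_t$ and a consumption function $g_t$. The learner competes with every fixed action whose total consumption is at most $B_T$, and tries to keep its own consumption close to $B_T$.

The main theorem of \citet[Theorem 4]{sms} treats functions that are $\alpha$-approximately convex. It gives a first-order policy with $O(\sqrt T)$ $\alpha$-regret and $O((B_T+\sqrt T)\log T)$ consumption, for every $B_T\ge0$ and without Slater's condition. The proof has four stages. It bounds the drift of a Lyapunov function of the consumption, reduces the problem to linear surrogate costs whose scale is not known in advance, quotes the adaptive regret bound of \textsc{AdaGrad}, and tunes the Lyapunov function to absorb that bound. We know of no shorter proof. The later analyses of this type, reviewed below, keep this structure and add to it.

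We make three contributions:
\begin{enumerate}
\item \textbf{A proof by one recursion:} We keep the same two search directions and change their step sizes. None of the four stages is then needed. The whole proof is a three-line recursion, a telescoping sum, and one use of Cauchy--Schwarz (Theorem~\ref{thm:main}). The hypotheses, the feedback, and the work per round are those of \citet{sms}, and the consumption bound has a smaller order.
\item \textbf{The original policy:} Since the theorem of \citet{sms} names a particular policy, we also prove it for exactly that policy, from the same elementary inequality (Theorem~\ref{thm:orig}).
\item \textbf{Tightness:} A single construction shows that both terms of the new consumption bound are necessary when the dimension is unrestricted (Theorem~\ref{thm:lb}).
\end{enumerate}
Section~\ref{sec:related} discusses earlier work and the ideas we borrow from it. Sections~\ref{sec:problem} and~\ref{sec:class} fix the model. Section~\ref{sec:policy} contains both upper bounds with complete proofs, Section~\ref{sec:lb} gives the converse, and Section~\ref{sec:conclusion} concludes.

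\section{Related Work}\label{sec:related}
\paragraph{Online Learning with Per-Round Constraints:}
When $B_T=0$, the benchmark must be feasible in every round. For convex functions in this setting, \citet{sv} obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation by running \textsc{AdaGrad} on an exponentially weighted surrogate. We retain two of their ideas: the weight of the constraint relative to the cost should grow exponentially, and the exponent is $O(\log T)$ because regret cannot be very negative.

\citet{yll} and \citet{agg} extend this method to stochastic and noisy constraints. Both use a drift bound, adaptive step sizes, and an additional regularizer. Specialized to exact feedback and non-negative constraints, Theorem~4.1 of \citet{agg} already gives $O(\sqrt{T\log T})$ violation, so this rate is not new for $\alpha=1$ and $B_T=0$. A different approach is taken by \citet{ss}, who project onto the intersection of all past constraints. They obtain $O(\sqrt T)$ violation, with a dimension-dependent constant, from a theorem on self-contracted curves.

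Our step against the constraint is a clipped version of the step of \citet{polyak}. Such steps have been combined with gradient steps on the cost by \citet{nedic} in offline optimization, and by \citet{ha} in online learning with a fixed constraint. Using the squared distance divided by the learning rate as a potential goes back at least to \citet{zinkevich}. What we add is the rule that ties the learning rate to the progress of the constraint steps, and the inclusion of the benchmark's future consumption in the distance.

\paragraph{Online Learning with Long-term Constraints:}
Against a benchmark that is feasible only in total, regret and violation cannot both be sublinear \citep{mannor}. For adversarial bandits with knapsacks, \citet{immorlica} identified $\Theta(\log T)$ as the best competitive ratio. The work closest to ours is \citet{sms}, which carries the method of \citet{sv} over to arbitrary budgets and adapts the construction of \citet{immorlica} to show that the factor $\log T$ on $B_T$ is necessary. Their extension to bandit feedback is a separate result, which we do not consider.

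\paragraph{Online Non-Convex Optimization:}
The function class studied here is, up to sign, the upper-linearizable class of \citet{pa}. Characterizations and examples are given by \citet{sms}. We use only its definition.

\section{Problem Formulation}\label{sec:problem}
Let $\X\subseteq\mathbb{R}^d$ be non-empty, closed, and convex, with Euclidean diameter at most $D$, where $D>0$. The horizon $T\ge1$ and the budget $B_T\ge0$ are known. In round $t$ the learner plays $x_t\in\X$. The adversary sees $x_t$ and then picks $f_t,g_t:\X\to\mathbb{R}_+$. The set of feasible benchmarks
\[
\X^\star=\Big\{u\in\X:\ \sum_{t=1}^T g_t(u)\le B_T\Big\}
\]
is assumed to be non-empty. For $\alpha\ge1$, the $\alpha$-regret and the cumulative consumption are
\[
\Reg(\alpha)=\sup_{u\in\X^\star}\sum_{t=1}^T\big(f_t(x_t)-\alpha f_t(u)\big),
\qquad
\CC=\sum_{t=1}^T g_t(x_t).
\]

\paragraph{Remarks:}
Logarithms are natural. Our arguments hold for each realized sequence of functions, so quantities in the analysis may depend on future rounds. The only geometric fact we use is that the Euclidean projection onto $\X$ does not increase the distance to a point $u\in\X$:
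\begin{equation}\label{eq:proj}
\|\Proj(x-v)-u\|^2\le\|x-u\|^2-2\ip{v}{x-u}+\|v\|^2 .
\end{equation}

\section{The Class of $\alpha$-Approximately Convex Functions}\label{sec:class}
\begin{definition}[\citealp{pa,sms}]\label{def}
A function $f:\X\to\mathbb{R}_+$ is \emph{$\alpha$-approximately convex} if each $x\in\X$ has a \emph{generalized subgradient} $H_f(x)$ such that
\[
f(x)\le\alpha f(u)+\ip{H_f(x)}{x-u}\qquad\text{for all }u\in\X .
\]
\end{definition}
A non-negative affine function satisfies this for every $\alpha\ge1$, with its gradient as $H_f$.

As in \citet{sms}, all $f_t$ and $g_t$ are $\alpha$-approximately convex, with generalized subgradients of norm at most $L:=\alpha G$ for a known $G>0$. In round $t$ the learner uses only
\[
a_t=H_{f_t}(x_t),\qquad b_t=H_{g_t}(x_t),\qquad c_t=g_t(x_t).
\]
For a fixed benchmark $u\in\X^\star$, write $r_t=\ip{a_t}{x_t-u}$. Definition~\ref{def} and the norm bound give
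\begin{equation}\label{eq:basic}
r_t\ge f_t(x_t)-\alpha f_t(u),\qquad
r_t\ge-LD,\qquad
\ip{b_t}{x_t-u}\ge c_t-\alpha g_t(u).
\end{equation}

\section{Online Learning with Budget Constraints}\label{sec:policy}
\paragraph{The Shrinkage Inequality:}
For a quantity that is bounded above, an additive change can be replaced by a multiplicative one.
\begin{lemma}\label{lem}
Let $z\le M$ be real numbers.
\begin{enumerate}
\item[(i)] If $\theta\le1$, then $z-(1-\theta)M\le\theta z$.
\item[(ii)] If $M>0$ and $\delta\ge0$, then $z-\delta\le e^{-\delta/M}z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) says that $(1-\theta)(M-z)\ge0$. For (ii), take $\theta=e^{-\delta/M}$ and use $1-\theta\le\delta/M$.
\end{proof}

\subsection{Algorithm Design and Analysis}
Gradient descent pays for its regret out of the potential $\|x_t-u\|^2/(2\eta)$. Lowering the learning rate $\eta$ normally raises this potential. However, when the learner consumes more than the benchmark, a step along $-b_t$ brings it closer to $u$. Lemma~\ref{lem} turns this progress into a factor by which $\eta$ can be lowered for free. The rate cannot fall too far, because the potential would then exceed anything the regret can account for. This limits the consumption.

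\begin{algorithm}[ht]
\caption{Gradient descent with a shrinking learning rate}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\X$, $D$, $T$, $B_T$, $\alpha$, and $L=\alpha G$.
\STATE Choose any $x_1\in\X$ and set $\eta_0\gets D/(L\sqrt T)$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and observe $a_t$, $b_t$, $c_t$.
\STATE $\gamma_t\gets\min\{c_t/(2L^2),\ D^2/(2\alpha B_T)\}$, where the second entry is $+\infty$ if $B_T=0$.
\STATE $\eta_t\gets\eta_{t-1}\exp\big(-\gamma_tc_t/(3D^2)\big)$.
\STATE $x_{t+1}\gets\Proj(x_t-\eta_ta_t-\gamma_tb_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Lambda=\log(5+2\sqrt T)$. Under the assumptions of Sections~\ref{sec:problem} and~\ref{sec:class}, Algorithm~\ref{alg} satisfies
\[
\Reg(\alpha)\le2\alpha GD\sqrt T,
\qquad
\CC\le6\alpha B_T\Lambda+\alpha GD\sqrt{6T\Lambda}.
\]
\end{theorem}

We next recall the policy in Theorem~4 of \citet{sms}. Its parameters are $V=(LD)^{-1}$ and $\lambda=\frac12(LD\sqrt{2T}+\alpha B_T)^{-1}$. With $Q(t)=\sum_{s\le t}c_s$, it starts from any $x_1\in\X$ and sets
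\begin{equation}\label{eq:orig}
h_t=Va_t+\lambda e^{\lambda Q(t)}b_t,\qquad
S_t=\Big(\sum_{s\le t}\|h_s\|^2\Big)^{1/2},\qquad
x_{t+1}=\Proj\Big(x_t-\frac{D\,h_t}{\sqrt2\,S_t}\Big),
\end{equation}
where $x_{t+1}=x_t$ if $S_t=0$.

\begin{theorem}[Theorem 4 of \citealp{sms}, with explicit constants]\label{thm:orig}
Under the same assumptions, the policy \eqref{eq:orig} satisfies
\[
\Reg(\alpha)\le\alpha GD\big(\sqrt{2T}+\tfrac12\big),
\qquad
\CC\le2\alpha\big(B_T+GD\sqrt{2T}\big)\log\big(2+2\sqrt{2T}+2T\big).
\]
\end{theorem}

The proofs, in Sections~\ref{sec:proof} and~\ref{sec:proof-orig}, are independent of each other.

\paragraph{Remarks:}
The main simplification is Theorem~\ref{thm:main}. Any proof of Theorem~\ref{thm:orig} must deal with the \textsc{AdaGrad} step sizes, because for $g_t\equiv0$ the statement is itself a regret bound for \textsc{AdaGrad}. Our gain there is smaller. The usual step-size estimate \citep{orabona} and the drift estimate of \citet{sms} become two instances of Lemma~\ref{lem} and merge into one telescoping sum.

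The consumption bound derived by \citet{sms} contains $F=\max_{t,x}f_t(x)$ inside the logarithm. The hypotheses do not control $F$, and it appears in neither theorem above. Their bound is displayed as $\tilde O(\alpha B_T+GD\sqrt T)$, which suppresses a factor $\alpha$ on the second term. That factor is present in their proof, and Appendix~\ref{app:alpha} shows that no policy avoids it.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Fix $u\in\X^\star$. For $0\le t\le T$, define the padded squared distance
\[
Z_t=D^2+\|x_{t+1}-u\|^2+2\alpha\sum_{s=t+1}^T\gamma_sg_s(u).
\]
The last term lies in $[0,D^2]$: it vanishes if $B_T=0$, and otherwise $2\alpha\gamma_s\le D^2/B_T$. Hence $D^2\le Z_t\le3D^2$. In each round,
\begin{align*}
Z_t&\stackrel{(a)}{\le}Z_{t-1}-2\eta_tr_t-2\gamma_tc_t+2L^2\eta_t^2+2L^2\gamma_t^2\\
&\stackrel{(b)}{\le}Z_{t-1}-\gamma_tc_t-2\eta_t(r_t-L^2\eta_0)\\
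&\stackrel{(c)}{\le}\frac{\eta_t}{\eta_{t-1}}\,Z_{t-1}-2\eta_t(r_t-L^2\eta_0).
\end{align*}
Step (a) is \eqref{eq:proj} with $v=\eta_ta_t+\gamma_tb_t$, combined with the last inequality in \eqref{eq:basic}. The resulting term $2\alpha\gamma_tg_t(u)$ cancels the one that leaves the sum in $Z_t$. Step (b) uses $2L^2\gamma_t\le c_t$ and $\eta_t\le\eta_0$. Step (c) is Lemma~\ref{lem}(ii) with $M=3D^2$.

Dividing by $2\eta_t$ and summing over $t$ gives $\sum_tr_t+Z_T/(2\eta_T)\le Z_0/(2\eta_0)+L^2\eta_0T$. Since $Z_T\ge D^2$ and $Z_0\le3D^2$, this yields
\begin{equation}\label{eq:key}
\frac{2}{LD\sqrt T}\sum_{t=1}^Tr_t+\frac{\eta_0}{\eta_T}\le5 .
\end{equation}

\paragraph{Regret Bound:}
As $\eta_0/\eta_T\ge1$, we have $\sum_tr_t\le2LD\sqrt T$ for every $u\in\X^\star$. The first inequality in \eqref{eq:basic} gives the claim.

\paragraph{CC Bound:}
As $r_t\ge-LD$, we have $\eta_0/\eta_T\le5+2\sqrt T$, that is,
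\[
\sum_{t=1}^T\gamma_tc_t\le3D^2\Lambda .
\]
The rounds with $\gamma_t=D^2/(2\alpha B_T)$ therefore consume at most $6\alpha B_T\Lambda$. On the other rounds $\gamma_t=c_t/(2L^2)$, so their values $c_t^2$ sum to at most $6L^2D^2\Lambda$. By Cauchy--Schwarz, these rounds consume at most $LD\sqrt{6T\Lambda}$. \qed

\subsection{Proof of Theorem \ref{thm:orig}}\label{sec:proof-orig}
Fix $u\in\X^\star$. We now track the distance and the benchmark's consumption separately:
\[
Y_t=\|x_{t+1}-u\|^2-2D^2\le-D^2,
\qquad
W_t=1-\alpha\lambda\sum_{s\le t}g_s(u)\le1 .
\]
Suppose that $S_t>0$ and let $\theta=S_{t-1}/S_t\in[0,1]$. The step in \eqref{eq:orig} has squared length $(1-\theta^2)D^2/2\le(1-\theta)D^2$. Therefore
\begin{align*}
Y_t+\frac{\sqrt2D}{S_t}\ip{h_t}{x_t-u}&\le Y_{t-1}+(1-\theta)D^2\le\theta\,Y_{t-1},\\
W_t-\lambda\ip{b_t}{x_t-u}&\le W_{t-1}-\lambda c_t\le e^{-\lambda c_t}W_{t-1}.
\end{align*}
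The first line uses \eqref{eq:proj} and Lemma~\ref{lem}(i) with $M=-D^2$. The second uses \eqref{eq:basic} and Lemma~\ref{lem}(ii) with $M=1$. Multiply them by $S_t/(\sqrt2D)$ and $e^{\lambda Q(t)}$, respectively, and add. The terms in $b_t$ cancel, leaving
\[
Vr_t\le P_{t-1}-P_t,
\qquad\text{where}\qquad
P_t=\frac{S_tY_t}{\sqrt2D}+e^{\lambda Q(t)}W_t .
\]
If $S_t=0$, then $h_t=0$ and $S_{t-1}=0$, and the second line alone gives the same inequality.

We have $P_0=1$. Moreover, $Y_T\ge-2D^2$, $W_T\ge1-\alpha\lambda B_T$, and $S_T\le L\sqrt T\,(V+\lambda e^{\lambda Q(T)})$, so
\[
P_T\ge e^{\lambda Q(T)}\big(1-\lambda(\alpha B_T+LD\sqrt{2T})\big)-VLD\sqrt{2T}
=\tfrac12e^{\lambda Q(T)}-\sqrt{2T}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:key2}
\frac1{LD}\sum_{t=1}^Tr_t+\tfrac12e^{\lambda Q(T)}\le1+\sqrt{2T}.
\end{equation}

\paragraph{Regret Bound:}
Since $e^{\lambda Q(T)}\ge1$, inequality \eqref{eq:key2} gives $\sum_tr_t\le LD(\sqrt{2T}+\frac12)$. Now apply \eqref{eq:basic}.

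\paragraph{CC Bound:}
Since $r_t\ge-LD$, it also gives $\CC=Q(T)\le\lambda^{-1}\log(2+2\sqrt{2T}+2T)$. \qed

\section{Lower Bounds}\label{sec:lb}
The short proof loses only a constant factor. A term of order $B_T\log T$ was shown to be necessary by \citet[Theorem 5]{sms}, and one of order $\sqrt T$ by \citet{sv}. When constraint values are observed with noise of standard deviation $\sigma$, \citet{agg} proved a lower bound of order $\sigma\sqrt{T\log T}$. The next theorem shows that $\sqrt{T\log T}$ is needed even with exact feedback, if the dimension may grow with $T$. It is not used in Section~\ref{sec:policy}.

\begin{theorem}\label{thm:lb}
Fix $C>0$, let $T$ be sufficiently large in terms of $C$, and let $0\le B_T\le T/\log T$. There is a decision set of diameter at most $3$ with the following property. Suppose that a deterministic policy guarantees $\Reg(1)\le C\sqrt T$ on all sequences of non-negative affine functions with gradient norms at most $3$ and $\X^\star\ne\emptyset$. Then, on one such sequence,
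\[
\CC\ge\tfrac1{32}\big(B_T\log T+\sqrt{T\log T}\big).
\]
\end{theorem}

\paragraph{Proof outline:}
We combine phases with rising stakes, as in \citet{immorlica}, with a fresh coordinate for each round, as in \citet{sv}. There are $n\asymp\log T$ phases, each offering a new option worth four times the previous one. The game may end after any phase, so the learner must take every option. Each costs it about $B_T+\sqrt{T/n}$ in resources, while the benchmark takes only the last. Appendix~\ref{app:lb} has the full proof.

\section{Conclusion}\label{sec:conclusion}
The guarantee of \citet{sms} follows from the basic distance inequality for gradient descent, once the learning rate shrinks in step with a padded distance to the benchmark. The same argument gives the optimal dimension-free order of consumption. It uses the Euclidean diameter to bound the potential, and we leave open whether a comparably short argument exists under bandit feedback.

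\appendix
\section{Appendix}
\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}
Let $n=\lfloor(\log T)/8\rfloor$ and $m=\lfloor T/n\rfloor$. For large $T$,
\[
n\ge\frac{\log T}{16},\qquad 4^n\le T^{1/4},\qquad m\ge\frac{T}{2n}\ge\frac{4T}{\log T}\ge B_T .
\]
The decision set is the polytope
\[
\X=\Big\{(y,z)\in\mathbb{R}_+^n\times\mathbb{R}^{n\times m}:\ \sum_ky_k\le1,\ \ |z_{kj}|\le y_k/\sqrt m\ \text{ for all }k,j\Big\}.
\]
Its points have squared norm at most $2\sum_ky_k^2\le2$, so its diameter is less than $3$.

The adversary plays up to $n$ phases of $m$ rounds each. In round $j$ of phase $k$, it picks a sign $s_{kj}\in\{-1,1\}$ such that $s_{kj}z_{kj}\ge0$ at the learner's current action, and reveals
\[
f(y,z)=4^{k-n}(1-y_k),\qquad
g(y,z)=\Big(\frac{B_T}{m}+\frac1{\sqrt m}\Big)y_k+s_{kj}z_{kj}.
\]
Both functions are affine and non-negative on $\X$, with gradient norms at most $\sqrt5$. Let $p_k$ be the average of the learner's coordinate $y_k$ during phase $k$. The adversary stops after the first phase with $p_k<1/2$, or after phase $n$ if there is none. All later functions are zero.

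\paragraph{Analysis:}
Let $k$ be the last phase played. Let $u$ have $y_k=1$, $z_{kj}=-s_{kj}/\sqrt m$ for all $j$, and all other coordinates zero. This action consumes $B_T$ in phase $k$ and nothing in other rounds, so $u\in\X^\star$. If $p_k<1/2$, the regret against $u$ is at least
\[
\frac m2\,4^{k-n}-m\sum_{i<k}4^{i-n}\ \ge\ \frac m6\,4^{k-n}\ \ge\ \frac{2\,T^{3/4}}{3\log T}.
\]
For large $T$ this exceeds $C\sqrt T$, contrary to the guarantee. Hence all $n$ phases are played and every $p_i$ is at least $1/2$. By the choice of signs, phase $i$ consumes at least $(B_T+\sqrt m)p_i$. Thus
\[
\CC\ge\frac n2\big(B_T+\sqrt m\big)\ge\frac{nB_T}{2}+\sqrt{\frac{nT}{8}}\ge\frac1{32}\big(B_T\log T+\sqrt{T\log T}\big),
\]
as claimed. \qed

\subsection{On the Factor $\alpha$ in the Consumption Bound}\label{app:alpha}
Take $B_T=0$, $f_t\equiv0$, and $\X=[-\rho,\rho]^T$ with $\rho=D/(2\sqrt T)$, so that $\X$ has diameter $D$. Write $x[t]$ for the $t$-th coordinate of $x$. In round $t$, choose $s_t\in\{-1,1\}$ with $s_t\,x_t[t]\ge0$ and set $g_t(x)=\alpha G(\rho+s_t\,x[t])$. These functions are non-negative and affine with gradient norm $\alpha G$, and the action $-\rho(s_1,\dots,s_T)$ consumes nothing. All assumptions therefore hold, and every policy has $\CC\ge\alpha G\rho T=\frac12\alpha GD\sqrt T$.

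\end{document}
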